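# A short convergence proof for the limited-memory BFGS method with corrected vectors, and a condition it needs

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The global convergence theorem of Vlček and Lukšan for the L-BFGS method with corrected difference vectors is considered, for uniformly convex functions with bounded Hessian and the Wolfe line search. Their proof tacitly assumes that the correction relations between stored vectors survive a safeguard that overwrites the oldest of them. We prove convergence whenever these relations hold in infinitely many iterations, using one scalar inequality and compactness instead of traces and determinants. This covers every run of the algorithm after either of two small repairs, with a linear rate. Some such condition is necessary: an explicit example in two variables, with at least three stored couples, shows that the theorem is false for the algorithm taken literally.

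**Keywords:**
Unconstrained minimization, limited-memory methods, the BFGS update, conjugate directions, global convergence, counterexample

## 1 Introduction

We consider the problem
$$\min f(x):\ x\in\mathcal R^N$$
and line search methods $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-\bar H_kg_k$. Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, the matrix $\bar H_k$ is symmetric positive definite, and $t_k>0$ satisfies the Wolfe conditions
$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.1}$$
with $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. We write $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. If $g_k\ne0$, then (1.1) gives $b_k>0$.

A *couple* is a pair of vectors $(s,y)$ with $b=s^Ty>0$. It defines the BFGS update
$$H_+=uu^T+(I-uv^T)H(I-vu^T),\qquad u=s/\sqrt b,\quad v=y/\sqrt b.\tag{1.2}$$
We call $\omega=\max(|u|,|v|)$ the *size* of the couple. Since $u^Tv=1$, we have $\omega\ge1$ and $H_+v=u$.

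The L-BFGS method [3] applies (1.2) to a multiple of $I$, using the last $m$ couples. Vlček and Lukšan [8] first correct each couple by its predecessor,
$$\bar s_k=s_k-\alpha_k\bar s_{k-1},\qquad \bar y_k=y_k-\beta_k\bar y_{k-1},\tag{1.3}$$
and overwrite the oldest stored couple if its vectors have become too long. Their main result, [8, Theorem 5.1], asserts that this method terminates or gives $g_k\to0$ if $f$ is uniformly convex with bounded Hessian.

Their proof extends the trace and determinant argument of Liu and Nocedal [3], and estimates the corrected vectors through the matrices built from them. For L-BFGS matrices, Mannel, Aggrawal and Modersitzki [4, Lemma 4.1] replace traces and determinants by norm estimates for $H$ and $H^{-1}$. Their lemma assumes couples of bounded size, which is the difficult point for the recurrence (1.3). We bound the sizes directly, with no reference to matrices. After that, only continuity and positive definiteness of (1.2) are needed. The proof uses no inverse update, no quasi-Newton condition and no quoted convergence theorem.

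**The statement of [8] must be qualified.** Part (iii) of its proof uses (1.3) for all consecutive stored couples. After a replacement, however, the second oldest couple has been computed from vectors that are no longer stored. We prove the theorem, with the original assumptions on $f$ and the parameters, when (1.3) is maintained as that proof presupposes. It is enough that this happens infinitely often. We do not prove it for every run of the literal algorithm, because that statement is false.

Section 2 contains two lemmas, Section 3 states the algorithm, and Section 4 proves convergence. Section 5, which that proof does not use, gives the counterexample. The results of [8] on quadratic functions are not affected.

## 2 Corrected vectors and the BFGS update

We first restate the correction rule of [8]. Fix $0<\delta_1\le\delta_2<1$. For a couple $(s,y)$ and a preceding couple $(\bar s_-,\bar y_-)$, put
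$$b=s^Ty,\quad \bar b_-=\bar s_-^T\bar y_-,\quad \hat\alpha=s^T\bar y_-/\bar b_-,\quad \hat\beta=\bar s_-^Ty/\bar b_-,\quad \theta=\hat\alpha\hat\beta\,\bar b_-.$$
The *correction* of $(s,y)$ by $(\bar s_-,\bar y_-)$ is $(\bar s,\bar y)=(s-\alpha\bar s_-,\,y-\beta\bar y_-)$, with the following coefficients.

- **(a)** If $\hat\alpha\hat\beta\le0$ or $\theta\ge(1-\delta_1)b$ or $|\hat\alpha-\hat\beta|\ge\bar b_-/b$, then $\alpha=\beta=0$.
- **(b)** Otherwise $\alpha=\hat\alpha$. If $\theta<(1-\delta_2)b$ or $|\hat\beta|>2(b/\bar b_-)^{1/2}$, then $\beta=\hat\beta(\hat\alpha/\hat\beta)^{1/2}$. If not, $\beta=\hat\beta$.

The bounds on $\bar b$ and $\beta$ in the next proof were observed in [8].

**Lemma 2.1.** *The correction satisfies $\bar b=\bar s^T\bar y>\delta_1b$. The sizes $\bar\omega$, $\omega$, $\bar\omega_-$ of $(\bar s,\bar y)$, $(s,y)$, $(\bar s_-,\bar y_-)$ satisfy*
$$\bar\omega\le3\,\omega\,\bar\omega_-^2/\sqrt{\delta_1}.\tag{2.1}$$

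**Proof.** Case (a) is clear, since sizes are at least 1. In case (b) we have $\bar s^T\bar y_-=0$, so $\bar b=\bar s^Ty=b-\theta>\delta_1b$. Also $\beta^2\bar b_-\le4b$: the first choice of $\beta$ gives $\beta^2\bar b_-=\theta<b$, and the second is made only when this bound holds. Hence
$$|\bar s|\le|s|+|s||\bar y_-||\bar s_-|/\bar b_-\le\sqrt b\,\omega(1+\bar\omega_-^2),\qquad |\bar y|\le\sqrt b\,(\omega+2\bar\omega_-).$$
Both bounds are at most $3\sqrt b\,\omega\bar\omega_-^2$. Division by $\bar b^{1/2}$ gives (2.1). □

The second lemma is a qualitative form of [4, Lemma 4.1], and it needs no estimates.

**Lemma 2.2.** *Given $N$, $m$ and $C\ge1$, there is $\kappa\in(0,1]$ with the following property. If $H$ arises from $\gamma I$, $C^{-2}\le\gamma\le C^2$, by at most $m$ updates (1.2) with couples of size at most $C$, then $g^THg\ge\kappa|g||Hg|$ for all $g$.*

**Proof.** Formula (1.2) preserves positive definiteness for arbitrary $u,v$. Indeed, $g^TH_+g\ge(u^Tg)^2$, and $g^TH_+g=g^THg$ if $u^Tg=0$. Thus, for each number $n\le m$ of updates, $g^THg/(|g||Hg|)$ is a positive continuous function of $(g,\gamma,u_1,v_1,\dots,u_n,v_n)$ on the compact set
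$$|g|=1,\qquad C^{-2}\le\gamma\le C^2,\qquad |u_i|\le C,\quad |v_i|\le C.$$
It therefore has a positive minimum. □

## 3 The limited-memory method

Variant I below is Algorithm 4.1 of [8] taken literally. Variant II maintains the relations (1.3) used in the proof given there. Variant III is a cheaper repair, which needs no additional vector operations. All variants stop if $g_k=0$.

**Algorithm 3.1**

*Data:* An integer $m\ge1$, constants $\varepsilon_1,\varepsilon_2$ as in (1.1), and $0<\delta_1\le\delta_2<1<\Delta$.

*Step 0: Start.* Choose $x_0$ and set $\bar H_0=I$, $k=0$.

*Step 1: Line search.* Take a step along $d_k=-\bar H_kg_k$ that satisfies (1.1).

*Step 2: Correction.* Store as $(\bar s_k,\bar y_k)$ the correction of $(s_k,y_k)$ by $(\bar s_{k-1},\bar y_{k-1})$. For $k=0$, store $(s_0,y_0)$.

*Step 3: Safeguard.* Let $j=\max(0,k-m+1)$. If $|\bar s_j|>\Delta|s_j|$ or $|\bar y_j|>\Delta|y_j|$, replace $(\bar s_j,\bar y_j)$ by $(s_k,y_k)$ and then proceed as follows.

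- Variant I: do nothing more.
- Variant II: for $i=j+1,\dots,k$ in turn, recompute $(\bar s_i,\bar y_i)$ as the correction of $(s_i,y_i)$ by $(\bar s_{i-1},\bar y_{i-1})$.
- Variant III: in the next Step 2, store $(s_{k+1},y_{k+1})$ uncorrected.

*Step 4: Update.* Obtain $\bar H_{k+1}$ from $(b_k/|y_k|^2)I$ by the updates (1.2) with $(\bar s_i,\bar y_i)$, $i=j,\dots,k$. Increase $k$ by one and return to Step 1.

Couple 0 is never replaced, and every other couple is tested in at most one iteration.

We call iteration $k$ *linked* if, in Step 4, each couple $(\bar s_i,\bar y_i)$ with $j<i\le k$ is either $(s_i,y_i)$ or its correction by the currently stored couple $(\bar s_{i-1},\bar y_{i-1})$.

## 4 Global convergence

The assumption on $f$ is that of [8].

**Assumption 4.1.** *The function $f$ is twice differentiable, and at every point of $\mathcal R^N$ the eigenvalues of its Hessian lie in $[\underline G,\overline G]$, where $0<\underline G\le\overline G<\infty$.*

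Let $f^*=\min f$. The mean value theorem, and minimization of the two quadratic Taylor bounds for $f$ at $x_k$, give
$$b_k\ge\underline G|s_k|^2,\qquad |y_k|\le\overline G|s_k|,\qquad 2\underline G(f_k-f^*)\le|g_k|^2\le2\overline G(f_k-f^*).\tag{4.1}$$

**Theorem 4.1.** *Let $f$ satisfy Assumption 4.1. Every run of Algorithm 3.1 with infinitely many linked iterations satisfies $\lim_{k\to\infty}|g_k|=0$.*

**Proof.** (i) By (4.1), every couple $(s_i,y_i)$ has size at most $K=\max(1,\overline G)/\sqrt{\underline G}$. In particular,
$$K^{-2}\le b_k/|y_k|^2\le|s_k|^2/b_k\le K^2.$$
Let iteration $k$ be linked. Its oldest couple has either been replaced by $(s_k,y_k)$, or has passed the test in Step 3 and satisfies $\bar s_j^T\bar y_j>\delta_1b_j$. In both cases its size is at most $\Delta K/\sqrt{\delta_1}$. At most $m-1$ applications of (2.1) now bound the sizes of all stored couples by a constant $C\ge K$ independent of $k$. Thus Lemma 2.2 applies to $\bar H_{k+1}$, with $\kappa$ independent of $k$.

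(ii) The rest is the usual descent estimate (cf. [6, Chapter 3]). Omitting the index $k+1$ on $g,s,b$, we have $-g^Ts\ge\kappa|g||s|$. By (1.1) and (4.1),
$$(1-\varepsilon_2)\kappa|g||s|\le-(1-\varepsilon_2)g^Ts\le b\le\overline G|s|^2.$$
With $c=\varepsilon_1(1-\varepsilon_2)\kappa^2/\overline G$, it follows that
$$f_{k+1}-f_{k+2}\ge\varepsilon_1\kappa|g||s|\ge c|g|^2\ge2c\,\underline G\,(f_{k+1}-f^*).\tag{4.2}$$
The nonincreasing sequence $f_k-f^*$ therefore shrinks by a fixed factor infinitely often. It tends to zero, and so does $|g_k|$ by (4.1). □

**Corollary 4.1.** *Let $f$ satisfy Assumption 4.1.*

1. *Variants II and III for any $m$, and Variant I for $m=1$, either terminate with $g_k=0$ or give $|g_k|\to0$ at an R-linear rate.*
2. *Variant I gives $|g_k|\to0$ in every run that has infinitely many iterations without replacement.*

**Proof.** In Variant II, and for $m=1$, every iteration is linked. In Variants I and III, an iteration without replacement is linked, because all couples overwritten earlier have left the storage. This proves the second assertion.

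In Variant III, a replacement in iteration $k$ leaves couple $k+1$ uncorrected, so there is no replacement in iteration $k+m$. In all cases of the first assertion, (4.2) thus holds at least once in any $m+1$ consecutive iterations. Together with (4.1), this gives the rate. □

## 5 A counterexample for the unrepaired algorithm

We show that the hypothesis on linked iterations cannot be dropped. Prescribing the iterates and then fitting a function to them is a technique used by Powell [7], Dai [1] and Mascarenhas [5] for nonconvex functions. A uniformly convex counterexample for the DFP method is given in [2].

The present example rests on the fact that, in the plane, a correction removes the influence of all but the last two couples. The safeguard then has no effect.

**Lemma 5.1.** *Consider Variant I with $N=2$ and $m\ge3$. If case (b) of the correction rule occurs in iteration $k\ge1$, then*
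$$\bar H_{k+1}^{-1}=\frac{\bar y_{k-1}\bar y_{k-1}^T}{\bar s_{k-1}^T\bar y_{k-1}}+\frac{\bar y_k\bar y_k^T}{\bar s_k^T\bar y_k}.\tag{5.1}$$

**Proof.** Since $m\ge3$, couples $k-1$ and $k$ have not been overwritten. Normalize them as in (1.2) to $(u_-,v_-)$ and $(u,v)$. Case (b) gives $u^Tv_-=0$, so $v_-,v$ is a basis whose dual basis has the form $n,u$. Hence $I-uv^T=nv_-^T$.

The matrix $H$ entering the last update satisfies $Hv_-=u_-$, so $v_-^THv_-=1$. By (1.2), $\bar H_{k+1}=uu^T+nn^T$, and its inverse is $vv^T+v_-v_-^T$. □

**Theorem 5.1.** *Let $N=2$, $m\ge3$, $\varepsilon_1\le1/4$ and $\delta_2<9/25$, with any admissible $\varepsilon_2,\delta_1,\Delta$. There are a $C^\infty$ function satisfying Assumption 4.1, a starting point, and stepsizes satisfying (1.1), for which the gradients generated by Variant I converge to a nonzero vector.*

**Proof.** (i) *Change of variables.* Let $M=TT^T$ be positive definite. Apply the algorithm to $\tilde x\mapsto f(T\tilde x)$ and express it in the variable $x=T\tilde x$. Then (1.1), (1.2), the correction rule and (5.1) keep their form. The matrix $\bar H_0$ becomes $M$, and the starting matrix in Step 4 becomes $(b_k/y_k^TMy_k)M$. The norms in Step 3 change, but we never use the outcome of that test. It suffices to construct a run in this form, for a matrix $M$ of our choice.

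(ii) *The function.* We write column vectors as pairs, with $x=(\xi,\eta)$, and set
$$X(\eta)=\Big(\frac{148}{75}\eta^2,\ \eta\Big),\qquad r=\Big(\frac{25}{28},\ \frac17\Big),\qquad \ell(x)=r^T(x-X(1)),$$
$$F=\frac{25}{52}\,\xi+\frac{\eta^2}{2},\qquad Q=F+\frac{\ell^2}{2}.$$
Choose a smooth compactly supported function $P$ with $P(\eta)=\ell(X(\eta))$ for $|\eta|\le1$, and a number $R>\max|P|$. Let $\zeta$ be smooth, compactly supported and equal to 1 on $[-4R,4R]$.

Let $h$ be smooth, even and convex, with $h=0$ on $[-R,R]$ and $h(\ell)=\ell^2/2$ for $|\ell|\ge3R$. Such a function exists: on $[R,3R]$ its derivative must rise from 0 to $3R$ with integral $9R^2/2$, which lies strictly between 0 and $6R^2$. For $\nu>0$ define
$$f=F+h(\ell)+\nu\chi,\qquad \chi=\zeta(\ell)\,(\ell-P(\eta))^2.$$
In the affine coordinates $(\ell,\eta)$, the Hessian of $f$ is $\operatorname{diag}(h'',1)+\nu\nabla^2\chi$, where $h''$ and $\nabla^2\chi$ are bounded. For $|\ell|\ge3R$ it is $I+O(\nu)$. For $|\ell|\le3R$ we have, uniformly,
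$$f_{\ell\ell}\ge2\nu,\qquad f_{\ell\eta}=O(\nu),\qquad f_{\eta\eta}=1+O(\nu).$$
For a small fixed $\nu$, the Hessian is therefore at least $\nu I$ everywhere, and Assumption 4.1 holds.

The value and gradient of $f$ agree with those of $F$ at the points $X(\eta)$, $|\eta|\le1$. They agree with those of $Q$ at $X(1)$ and wherever $|\ell|$ is large. Each step below joins two points at which $f$ agrees in this way with the same quadratic. Hence $f_{k+1}-f_k=g_k^Ts_k+b_k/2$, and since $\varepsilon_1\le1/4$, conditions (1.1) follow from
$$2/3\le-g_k^Ts_k/b_k\le1.\tag{5.2}$$

(iii) *The invariant.* Put $z=-3/4$ and, for $\eta\ne0$,
$$S(\eta)=\frac7{25}(4\eta^2,\,3\eta),\qquad Y(\eta)=(1,\eta),\qquad S(\eta)^TY(\eta)=\frac{49}{25}\eta^2,$$
$$W(\eta)=\frac5{7\eta}Y(\eta),\qquad B(\eta)=W(\eta)W(\eta)^T+W(\eta/z)W(\eta/z)^T.$$
We shall arrange that, for every $k\ge2$, with $\eta=z^{k-2}$ and some $\sigma\ge1$ depending on $k$, iteration $k$ starts with
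$$x_k=X(\eta),\qquad(\bar s_{k-1},\bar y_{k-1})=\sigma\,(S(\eta),Y(\eta)),\qquad\bar H_k^{-1}=B(\eta).\tag{5.3}$$
This proves the theorem, because then $g_k=(25/52,\,z^{k-2})\to(25/52,\,0)$.

Suppose that (5.3) holds, and take $x_{k+1}=X(z\eta)$. Then
$$s_k=-\Big(\frac{259}{300}\eta^2,\ \frac74\eta\Big),\qquad y_k=\Big(0,-\frac74\eta\Big),\qquad b_k=\frac{49}{16}\eta^2,$$
$$B(\eta)s_k=-\frac43(1,\eta)-\frac9{16}(z,\eta)=-\frac{91}{48}\,g_k.$$
Thus $s_k=t_kd_k$ with $t_k=91/48$. The ratio in (5.2) is $193/273$, so the step is admissible.

In the correction rule we find
$$\hat\alpha=-\frac4{3\sigma},\qquad\hat\beta=-\frac3{4\sigma},\qquad\frac\theta{b_k}=\frac{16}{25}<1-\delta_2,\qquad|\hat\alpha-\hat\beta|=\frac7{12\sigma}<\frac{16\sigma^2}{25}=\frac{\bar b_-}{b_k}.$$
So case (b) occurs, with $\beta=-1/\sigma$, and
$$\bar s_k=s_k+\frac43S(\eta)=\frac{63}{100}(\eta^2,-\eta)=S(z\eta),\qquad\bar y_k=y_k+Y(\eta)=Y(z\eta).$$
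Lemma 5.1 gives $\bar H_{k+1}^{-1}=B(z\eta)$. Hence (5.3) holds for $k+1$, with $\sigma=1$.

(iv) *The first two iterations.* It remains to reach (5.3) for $k=2$. The vectors
$$w_0=W(1/z)=\tfrac57(z,1),\quad w_1=W(1)=\tfrac57(1,1),\quad p_0=\tfrac15(-4,4),\quad p_1=\tfrac15(4,3)$$
form dual bases $w_0,w_1$ and $p_0,p_1$. The Hessian of $Q$ is
$$\operatorname{diag}(0,1)+rr^T=w_0w_0^T+w_1w_1^T=B(1),$$
so it maps $p_i$ to $w_i$. Put $p=27p_0+64p_1$ and $w=27w_0+64w_1$. Then $\nabla Q(X(1))=(25/52,1)=w/65$.

For $\lambda\ge1$ and $\lambda'=\lambda+1/65$, choose
$$x_2=X(1),\qquad x_1=x_2-\lambda'p,\qquad x_0=x_1+155\lambda p_0,$$
$$M=2p_0p_0^T+2p_1p_1^T+p_0p_1^T+p_1p_0^T.$$
The matrix $M$ is positive definite. Since $\ell(x_1)=-35\lambda'$ and $\ell(x_0)=-35\lambda'-93\lambda$, we can fix $\lambda$ so large that $f=Q$ near $x_0$ and $x_1$. Then $g_1=-\lambda w$ and $g_0=64\lambda(2w_0-w_1)$.

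The first direction is $d_0=-Mg_0=-192\lambda p_0$, and $s_0=-155\lambda p_0$ is a positive multiple of it. We have $y_0=-155\lambda w_0$, and the ratio in (5.2) is $128/155$. From $I-p_0w_0^T=p_1w_1^T$ and $w_0^TMw_0=w_1^TMw_1=2$ we obtain
$$\bar H_1=p_0p_0^T+p_1p_1^T.$$

Thus $d_1=\lambda p$, while $s_1=\lambda'p$ and $y_1=\lambda'w$. The ratio in (5.2) is $\lambda/\lambda'$, so this step is admissible too. In the correction rule,
$$\hat\alpha=\hat\beta=-\frac{27\lambda'}{155\lambda},\qquad\frac\theta{b_1}=\frac{27^2}{27^2+64^2}<\frac{16}{25}.$$
Case (b) occurs and gives
$$(\bar s_1,\bar y_1)=64\lambda'(p_1,w_1)=\frac{320\lambda'}7\,(S(1),Y(1)).$$
By Lemma 5.1, $\bar H_2^{-1}=w_0w_0^T+w_1w_1^T=B(1)$. This is (5.3) for $k=2$. □

In this run $|\bar y_k|/|y_k|\to\infty$, so every sufficiently late iteration makes a replacement, in agreement with Corollary 4.1. The hypotheses of Theorem 5.1 allow the values $m=5$, $\delta_1=10^{-6}$, $\delta_2=0.01$, $\Delta=100$ used in the experiments of [8]. The stepsizes are admissible but specially chosen, so the example makes no claim about a particular line search code. We do not decide whether Variant I can also fail for $m=2$, for $\varepsilon_1>1/4$, or for $\delta_2\ge9/25$.
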